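\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\DeclareMathOperator{\mincut}{mincut}
\newcommand{\Cbr}{C_{\mathrm{BR}}}
\newcommand{\Cst}{C_{\mathrm{st}}}
\newcommand{\Cde}{C_{\mathrm{DE}}}

\title{By Exactly How Much Can Helper Selection Improve Regenerating Codes? Three Solved Regimes and the Need for Dynamic Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $(n,k,d)$ regenerating code stores an amount $\alpha$ on each of $n$ nodes, recovers the file from any $k$ of them, and repairs a failed node by downloading $\beta$ from each of $d$ helpers. Ahmad and Wang found the $(n,k,d)$ values for which choosing the helpers improves on blind repair. This paper determines the exact size of the improvement in three regimes, under functional repair and with the optimum taken over all history-dependent (dynamic) helper selection schemes.

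The first regime is $\ell=n-1-d\geq3$, $k<n$, and $(n-k)\ell/(\ell-2)\leq\alpha/\beta\leq\lfloor(n-1)/\ell\rfloor-\ell$; the lower limit can be dropped if $\ell\geq4$ and $n-k\leq2\ell-2$. Here the optimal file size is found in closed form and is attained by a new dynamic scheme. For fixed $\ell$ and $n-k$ and large $n$, every stationary scheme loses a constant fraction of the improvement at the upper end of this range. Fixed helper sets are therefore suboptimal even when failures occur one at a time and all survivors are available. The second regime is $2\beta\leq\alpha\leq d\beta$ with $n$ sufficiently large in terms of $k$ and $d$, where the optimum is again found in closed form. The third is the minimum-bandwidth point. There, for every $(n,k,d)$, the improvement is largest and is given by an extremal number of graphs, which is evaluated when $n-d$ divides $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}
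\IEEEPARstart{A}{ distributed} storage system must keep replacing failed nodes, and every replacement generates network traffic. Regenerating codes \cite{dimakis} trade this traffic against storage. Their classical analysis requires the \emph{newcomer} to cope with whichever $d$ \emph{helpers} it is given, a mode of operation called \emph{blind repair} (BR). A newcomer may instead select its helpers. The selection is \emph{stationary} if it depends only on which node failed, and \emph{dynamic} if it may depend on the whole history.

Ahmad and Wang \cite[Proposition~1]{aw} proved that some selection scheme beats BR at some point of the storage-bandwidth tradeoff if and only if neither of the following holds:
\begin{align}\label{eq:aw}
\text{(i) } d=1,\ k=3,\ n\text{ odd};\qquad
\text{(ii) } k\leq\left\lceil\frac{n}{n-d}\right\rceil.
\end{align}
This theorem decides whether the gain is zero. For its size, they gave lower bounds based on two stationary schemes, the \emph{family repair} (FR) and \emph{family-plus} schemes, and proved them tight in some special cases. Two questions remain. What is the exact gain of an optimal scheme? And does an optimal scheme ever have to consult the history?

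To see why the history could matter, suppose that $d$ is close to $n$, so that a newcomer only decides which few survivors to skip. Skipping a survivor is harmful if that survivor is about to fail, or is not among the $k$ nodes read later, because its data then has one route fewer to the reader. The harm is multiplied when several recent newcomers skip the same survivor. With fixed helper sets, a bad failure pattern can pick exactly such newcomers. A scheme that remembers its recent choices can prevent this.

Our main contribution is to turn this observation into a scheme, the \emph{disjoint-exclusion} (DE) scheme, and to prove that it is optimal on an explicit part of the tradeoff curve when $n-d\geq4$ and $k<n$. For fixed $n-d$ and $n-k$, this part contains $\Theta(n)$ corner points. We also prove that for large $n$ no stationary scheme reaches the optimum at the upper end of this part.

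We then solve the opposite case, in which $n$ is large compared with $k$ and $d$, for $2\beta\leq\alpha\leq d\beta$. In addition, for every $(n,k,d)$ we express the largest gain along the curve through an extremal number of graphs. This is a quantitative form of the theorem of Ahmad and Wang, whose conditions \eqref{eq:aw} describe when that gain vanishes. The exact tradeoff for arbitrary $(n,k,d,\alpha,\beta)$ is not determined here.

\section{Problem Statement}\label{sec:problem}
\subsection{Helper Selection and Information Flow Graphs}
We use the model of \cite{dimakis,aw}, with $1\leq k\leq n$, $1\leq d\leq n-1$, and $\alpha,\beta>0$. Each index in $[n]=\{1,\dots,n\}$ is held by one \emph{active} node. Nodes fail one at a time. The newcomer takes over the index of the failed node, and any $d$ of the $n-1$ survivors may be selected as its helpers. We identify an active node with its index when no confusion can arise. Nodes are ordered by age, with the initial nodes first in a fixed order. We write $(x)^+=\max(x,0)$ and
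\begin{align}
w=n-k,\qquad \ell=n-1-d.
\end{align}

A finite history is recorded by its information flow graph (IFG). Every node, active or not, consists of an in-vertex and an out-vertex joined by an edge of capacity $\alpha$. The source $s$ feeds the initial in-vertices through edges of infinite capacity. The in-vertex of a newcomer receives an edge of capacity $\beta$ from the out-vertex of each helper. For a set $S$ of active nodes, $\mincut_G(s,S)$ is the least value of a cut of the IFG $G$ that separates $s$ from the out-vertices of $S$. The \emph{capacity} of a scheme $A$ is
\begin{align}
C_A=\min_{G\in\mathcal{G}_A}\ \min_{|S|=k}\mincut_G(s,S),
\end{align}
where $\mathcal{G}_A$ contains the IFGs that $A$ can produce.

No code that uses $A$ protects a file of size $\mathcal{M}>C_A$ \cite{dimakis,aw}. Conversely, for integers $\alpha$ and $\beta$, linear functional-repair codes over a fixed field attain $C_A$. This follows by the method of Wu \cite{wu}, and the argument is included in Appendix~\ref{app:codes} for completeness.

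Let $C^*$ and $\Cst$ be the largest capacities of dynamic and of stationary schemes, respectively. By \cite{dimakis},
\begin{align}\label{eq:br}
C^*\geq\Cst\geq\Cbr=\sum_{i=0}^{k-1}\min\left(\alpha,(d-i)^+\beta\right).
\end{align}

\subsection{Comparison to Existing Results}
Besides \eqref{eq:aw}, Ahmad and Wang \cite{aw,aw1} showed that the FR scheme is optimal when $n=d+2$ is even and $k=n/2+1$. They also showed that family-based schemes are optimal for $k=n-1$ and $\alpha=d\beta$ under divisibility conditions. They separated dynamic from stationary selection in a different model, in which some survivors are unavailable \cite{aw2}, and remarked that no advantage of dynamic selection was apparent for single failures \cite[Section~II-B]{aw1}. Proposition~\ref{prop:gap} below exhibits such an advantage.

Hollmann \cite{hollmann1,hollmann2} described helper selection as a game between a player who fails nodes and a player who repairs them. He bounded the rate $\mathcal{M}/(n\alpha)$ in the cases $\alpha=\beta$, $\alpha=d\beta$, and $d=2$. Our converse proofs adopt his viewpoint: each is a strategy for the first player.

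The graphs behind our two stationary schemes are known. Fractional repetition codes \cite{rouayheb} on graphs of large girth and on Tur\'an graphs were studied by Olmez and Ramamoorthy \cite{olmez} and by Silberstein and Etzion \cite{silberstein}, for exact repair with $\alpha=d\beta$. What we add for these graphs is optimality among all dynamic functional-repair schemes and, for large girth, the range $2\beta\leq\alpha<d\beta$. Helper sets based on the order of recent repairs also appear in \cite{recency}, where the goal is access-optimal repair at the bound \eqref{eq:br}.

\section{Preview of the Results}\label{sec:preview}
The following examples have $\beta=1$.

\emph{Result 1:} For $(n,k,d)=(20,10,10)$ and $\alpha=10$, we have $\Cbr=55$ and $C^*=75$. The FR scheme is optimal at this point, which was left undecided in \cite{aw}.

\emph{Result 2:} For $(n,k,d)=(60,55,55)$, the DE scheme is optimal for every $\alpha\leq10$. At $\alpha=10$, we have $\Cbr=505$ and $C^*=525$.

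\emph{Result 3:} For $(n,k,d)=(25,24,21)$ and $\alpha=5$, we have $\Cbr=95$ and $C^*=105$, while $\Cst\leq104$.

\emph{Result 4:} For $(k,d)=(21,10)$, $\alpha=5$, and all large $n$, we have $\Cbr=40$ and $C^*=95$. When $20$ divides $n$, the family-plus scheme gives $55$.

\section{The Main Results}\label{sec:results}
\subsection{How Large Can the Improvement Be?}
For a vertex set $S$ of a graph, let $e(S)$ be the number of edges inside $S$. Define
\begin{align}
\tau(n,k,d)&=\min_{\Gamma}\ \max_{|S|=k}e(S),\label{eq:tau}\\
\Delta(n,k,d)&=\sum_{i=0}^{k-1}\min(i,d)-\tau(n,k,d),
\end{align}
where $\Gamma$ ranges over the simple graphs on $[n]$ with minimum degree at least $d$.

\begin{proposition}\label{prop:max}
For all $(n,k,d,\alpha,\beta)$,
\begin{align}\label{eq:max}
C^*-\Cbr\leq\Delta(n,k,d)\,\beta.
\end{align}
If $\alpha\geq d\beta$, then equality holds and
\begin{align}
C^*=\Cst=\left(kd-\tau(n,k,d)\right)\beta.
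\end{align}
\end{proposition}

The proof is given in Section~\ref{pf:max}. In these terms, \cite[Proposition~1]{aw} says that $\Delta=0$ exactly under \eqref{eq:aw}. Let $\mathsf{T}_c(k)$ be the number of edges of the Tur\'an graph, the complete $c$-partite graph on $k$ vertices with parts as equal as possible.

\begin{corollary}\label{cor:turan}
If $c=n/(n-d)$ is an integer and $\alpha\geq d\beta$, then $C^*=(kd-\mathsf{T}_c(k))\beta$ for every $k$, and the FR scheme attains this value.
\end{corollary}

Corollary~\ref{cor:turan} is proved in Appendix~\ref{app:turan}. Its case $k=n-1$ is \cite[Proposition~7]{aw}.

\begin{remark}
A simple formula for all values of $\tau$ should not be expected. For $d\geq3$, we have $\tau(n,4,d)=3$ if and only if some graph on $n$ vertices has minimum degree at least $d$ and girth at least five. For $n=d^2+1$, this is the existence problem for Moore graphs.
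\end{remark}

\subsection{The Disjoint-Exclusion Scheme}
Let $\ell\geq3$, and put
\begin{align}
\mu=\left\lfloor\frac{n-1}{\ell}\right\rfloor.
\end{align}
The \emph{excluded set} $E_v\subseteq[n]$ of a newcomer $v$ consists of the indices of the $\ell$ survivors that do not help it. For an initial node we set $E_v=\emptyset$.

\emph{The DE scheme:} A newcomer chooses its excluded set to be disjoint from the excluded sets of the $\mu-1$ youngest survivors.

Such a choice exists because $n-1-(\mu-1)\ell\geq\ell$. The $\mu-1$ youngest survivors were among the $\mu$ youngest active nodes before the failure. By induction, the scheme therefore has the following property.

\emph{Property 1:} At all times, the $\mu$ youngest active nodes have pairwise disjoint excluded sets.

The scheme depends only on $n$ and $d$. To describe its performance, define for integers $1\leq j\leq n-1$ and $t\geq0$
\begin{align}
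g_j(t)&=t(j-\ell)+\binom{t}{2}+\left(t(\ell-1)+1-j\right)^+,\label{eq:g}\\
F_j&=\min_{0\leq t\leq n-j}\left[(n-j-t)\alpha+g_j(t)\beta\right].\label{eq:F}
\end{align}
For $k\leq d+1$, deleting the last term of \eqref{eq:g} turns $F_w$ into $\Cbr$. That term thus carries the whole gain.

\begin{proposition}\label{prop:de}
Suppose that
\begin{align}\label{eq:range}
\ell\geq3,\qquad k\leq n-1,\qquad \alpha\leq(\mu-\ell)\beta.
\end{align}
Then the capacity of the DE scheme satisfies $\Cde\geq F_w$.
\end{proposition}

The proof is given in Section~\ref{pf:de}.

\subsection{Is the Disjoint-Exclusion Scheme Optimal?}
\begin{proposition}\label{prop:opt}
Suppose that \eqref{eq:range} holds, together with at least one of
\begin{align*}
\text{(a) }\ \alpha\geq\frac{w\ell}{\ell-2}\,\beta;\qquad
\text{(b) }\ \ell\geq4\text{ and }w\leq2\ell-2.
\end{align*}
Then
\begin{align}
C^*=\Cde=F_w.
\end{align}
\end{proposition}

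The proof is given in Section~\ref{pf:opt}. Condition (b) includes every $k$ with $d\leq k\leq n-1$ when $\ell\geq4$. In that case the optimal curve is known on the entire interval $0<\alpha/\beta\leq\mu-\ell$.

\subsection{Can a Stationary Scheme Do as Well?}
\begin{proposition}\label{prop:gap}
If \eqref{eq:range} holds, then
\begin{align}\label{eq:gap}
\Cst\leq F_w-\left(\frac{(\ell-2)(\alpha/\beta)^2}{18n}-\binom{w}{2}-3\right)\beta.
\end{align}
Moreover, for $(n,k,d)=(25,24,21)$ and $\alpha=5\beta$, we have $\Cst\leq104\beta$ and $C^*=105\beta$.
\end{proposition}

The proof is given in Section~\ref{pf:gap}. Fix $\ell\geq3$ and $w\geq1$, take $\alpha=(\mu-\ell)\beta$, and let $n$ grow. Then
\begin{align*}
C^*-\Cst\geq\left(\frac{\ell-2}{18\ell^2}-o(1)\right)n\beta,
\end{align*}
while Proposition~\ref{prop:opt} and \eqref{eq:g} give $C^*-\Cbr\leq(\ell-1)n\beta$. Every stationary scheme thus loses a constant fraction of the improvement. Choosing $w>\ell$ gives examples in the classical range $k\leq d$. By Proposition~\ref{prop:max}, no such example exists at the minimum-bandwidth point.

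\subsection{Large Networks}
\begin{proposition}\label{prop:large}
Let $d\geq2$ and $2\beta\leq\alpha\leq d\beta$. Write $k-1=qd+r$ with $0\leq r<d$. If $n\geq2k^2$, then
\begin{align}\label{eq:large}
C^*\leq(k-q-1)\alpha+\min\left(\alpha,(d-r)\beta\right).
\end{align}
For all $n$ sufficiently large in terms of $k$ and $d$, equality holds and is attained by a stationary scheme.
\end{proposition}

The proof is given in Section~\ref{pf:large}. Remark~\ref{rem:sharp} there shows that the threshold $2\beta$ cannot be lowered.

\section{Proofs of the Main Results}\label{sec:proofs}
All capacities scale linearly with $(\alpha,\beta)$, so we set $\beta=1$ in this section.

\subsection{Two Bounds on Cuts}
Both lemmas are variants of \cite[Lemma~2]{dimakis}. For a set $S$ of active nodes and $v\in S$, let $z_v(S)$ be the number of helpers of $v$ that are still active and belong to $S$.

\begin{lemma}\label{lem:upper}
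If every index has failed at least once, then
\begin{align*}
\mincut_G(s,S)\leq\sum_{v\in S}\min\left(\alpha,d-z_v(S)\right).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let the sink side consist of the out-vertices of $S$ and the in-vertices of those $v\in S$ with $d-z_v(S)<\alpha$.
\end{IEEEproof}

In every upper bound below, we first fail each index once, so that Lemma~\ref{lem:upper} applies. The next lemma is \cite[Proposition~2]{aw} with the minimum restricted to distinct indices.

\begin{lemma}\label{lem:lower}
A stationary scheme has capacity at least
\begin{align*}
\min\sum_{i=1}^{k}\min(\alpha,d-z_i),
\end{align*}
where the minimum is over all sequences of distinct indices $v_1,\dots,v_k$, and $z_i$ counts the helpers of $v_i$ among $v_1,\dots,v_{i-1}$.
\end{lemma}
\begin{IEEEproof}
Take a cut of finite value that separates $s$ from $k$ active nodes. For each index that has an out-vertex on the sink side, mark the oldest such vertex. Let $v_1,\dots,v_k$ be the indices of the $k$ oldest marked vertices, in order of age.

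Consider the $i$-th marked node. If its in-vertex is on the source side, it contributes $\alpha$. Otherwise it is not an initial node. Each of its helpers whose out-vertex is on the sink side is older, and so has its index among $v_1,\dots,v_{i-1}$. At least $d-z_i$ incoming edges therefore cross the cut. Different $i$ contribute different edges.
\end{IEEEproof}

Given a graph of minimum degree at least $d$, its \emph{graph scheme} lets each index use $d$ fixed neighbors as helpers. For this scheme,
\begin{align}\label{eq:zi}
0\leq z_i\leq d,\qquad \sum_{i=1}^k z_i\leq e(\{v_1,\dots,v_k\}).
\end{align}

\subsection{Proof of Proposition~\ref{prop:max}}\label{pf:max}
Fix a dynamic scheme. Join two active nodes if the older one was a helper of the younger one. A failure deletes the edges at one vertex of this simple graph and creates exactly $d$ edges there. Failing a node of degree less than $d$ thus increases the number of edges. After finitely many such failures the minimum degree is at least $d$, and then some $k$-set $S$ has $e(S)\geq\tau$.

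If $v\in S$ has $i$ older nodes in $S$, then $z_v(S)\leq\min(i,d)$. Hence
\begin{multline*}
\min(\alpha,d-z_v(S))\\
\leq\min(\alpha,(d-i)^+)+\min(i,d)-z_v(S).
\end{multline*}
Sum over $v$ and use $\sum_v z_v(S)=e(S)$. Lemma~\ref{lem:upper} then gives \eqref{eq:max}.

For $\alpha\geq d$ we have $\Cbr+\Delta=kd-\tau$. By Lemma~\ref{lem:lower} and \eqref{eq:zi}, the graph scheme of a graph attaining \eqref{eq:tau} has capacity at least $kd-\tau$. This completes the proof.

\subsection{Proof of Proposition~\ref{prop:de}}\label{pf:de}
We first record two facts about \eqref{eq:g}. For $t\geq1$,
\begin{align}\label{eq:gmax}
g_j(t)=\max\left\{\sum_{i=j}^{j+t-1}(i-\ell),\ \sum_{i=j}^{j+t-2}i\right\}.
\end{align}
Also, $g_w(0)=0$, and the increments $x_t=g_w(t)-g_w(t-1)$ are nondecreasing and satisfy
\begin{align}\label{eq:x}
x_t\leq w+t-2.
\end{align}
Since they are nondecreasing, for every integer $p\geq0$,
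\begin{align}\label{eq:sumform}
\min_{0\leq t\leq p}\left[(p-t)\alpha+g_w(t)\right]=\sum_{t=1}^{p}\min(\alpha,x_t).
\end{align}

A minimum cut may involve nodes that failed long ago, so we follow the cut through time. Fix an IFG of the DE scheme and a cut of finite value. Reveal the nodes from oldest to youngest, one per \emph{step}, beginning with the initial nodes. Let $Y$ be the set of indices whose latest revealed out-vertex is on the source side, together with the indices not yet revealed. At the start $Y=[n]$, and each step changes $|Y|$ by at most one. The \emph{level} of a step is the value of $|Y|$ after it.

A step is a \emph{sink step} if the new out-vertex is on the sink side. It is a \emph{reopening step} if its index was outside $Y$ just before it. A step can be both.

We charge each sink step, with new node $v$, as follows. If the in-vertex of $v$ is on the source side, the charge is $\alpha$. Otherwise $v$ is not an initial node, and the charge is the number of its helpers on the source side, namely
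\begin{align}\label{eq:charge}
|Y|-|E_v\cap Y|,
\end{align}
with $Y$ taken after the step. The total charge is at most the value of the cut.

\begin{claim}\label{clm:level}
For every $1\leq w\leq n-1$, if $|Y|$ reaches $w$, then the steps up to the first time this happens have total charge at least $F_w$.
\end{claim}

A cut separating $s$ from $k$ active nodes ends with $|Y|\leq n-k$, so the claim implies the proposition.

\begin{IEEEproof}[Proof of Claim~\ref{clm:level}]
We use downward induction on $w$. Stop at the first time that $|Y|=w$.

If there has been no reopening step, let the \emph{final run} consist of all steps so far, and set $j=n-1$. Otherwise, let the final run start with the last reopening step, and let $j$ be the value of $|Y|$ just before that step, so that $w<j\leq n-1$. A reopening step is either a sink step of level $j$ or raises $|Y|$ to $j+1$. A step that is not reopening lowers $|Y|$ by one if it is a sink step, and leaves $Y$ unchanged if it is not. In both cases, the sink steps of the final run therefore have the levels $j,j-1,\dots,w$, once each.

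\emph{The final run.} Suppose that exactly $t\geq1$ of these sink steps have charge less than $\alpha$. Let their levels be $b_1>\dots>b_t\geq w$, and let $Y^*$ be the set $Y$ after the first of them. By \eqref{eq:charge} and \eqref{eq:range},
\begin{align*}
|Y^*|=b_1<\alpha+\ell\leq\mu.
\end{align*}
No later step is reopening. Hence $Y\subseteq Y^*$ from then on, every later step has its index in $Y^*$, and none of the $t$ nodes is replaced. At the stopping time, these $t$ nodes are thus among the $b_1+1\leq\mu$ youngest active nodes.

By Property~1 their excluded sets are disjoint. The $t$ terms $|E_v\cap Y|$ in \eqref{eq:charge} therefore sum to at most $|Y^*|=b_1$. They also sum to at most $t\ell$. By \eqref{eq:gmax}, the $t$ charges add up to at least
\begin{align*}
\sum_{i=1}^t b_i-\min(t\ell,b_1)\geq g_w(t).
\end{align*}
The bound $g_w(t)$ also holds trivially for $t=0$. Each other sink step of the run has charge at least $\alpha$. By \eqref{eq:sumform}, the final run has charge at least
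\begin{align}\label{eq:run}
\sum_{t=1}^{j-w+1}\min(\alpha,x_t).
\end{align}
If there was no reopening step, this equals $F_w$. In particular, the base case $w=n-1$ is proved.

\emph{The earlier steps.} If there was a reopening step, then $|Y|$ reached $j$ before the final run. By induction, the earlier steps have charge at least $F_j$. The second sum in \eqref{eq:gmax} shows that each term with $t\geq1$ in \eqref{eq:F} is at least $\sum_{i=j}^{n-2}\min(\alpha,i)$, and this is clear for $t=0$. Using \eqref{eq:x},
\begin{align}\label{eq:earlier}
F_j\geq\sum_{i=j}^{n-2}\min(\alpha,i)\geq\sum_{t=j-w+2}^{n-w}\min(\alpha,x_t).
\end{align}
By \eqref{eq:sumform}, the sum of \eqref{eq:run} and the right-hand side of \eqref{eq:earlier} is $F_w$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:opt}}\label{pf:opt}
\begin{lemma}\label{lem:conv}
Let $\ell\geq2$ and $1\leq t\leq k$. Then
\begin{align*}
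C^*\leq(k-t)\alpha+t(w-\ell)+\binom{t}{2}+\delta_t,
\end{align*}
where
\begin{align*}
\delta_t=\max\left\{t(\ell-1)+1-w,\ \min\left(\binom{t}{2},\frac{t\ell}{2}\right)\right\}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Fix a scheme. After the preliminary failures we cause further failures, and $T$ denotes the set of indices hit by these. Define a simple graph on $[n]$ in which each $v\in T$ is joined to those $u\in E_v$ that have not failed since the last repair of $v$. We say that $v$ \emph{owns} these edges. A failure deletes all edges at the failed index and creates $\ell$ edges there.

For $i=1,\dots,t$ in turn, we reach a state with $|T|=i$ such that
\begin{enumerate}
\item the graph has at most $i(\ell-1)+1$ edges;
\item every vertex of $T$ has degree at most $\ell$.
\end{enumerate}
One failure gives such a state for $i=1$. Suppose that we have one for $i$. If a vertex outside $T$ lies on an edge, fail it. The number of edges grows by at most $\ell-1$. If no such vertex exists, then there are at most $i\ell/2\leq i(\ell-1)$ edges, and we fail any vertex outside $T$. Either way, 1) holds for $i+1$. Next, as long as a vertex of $T$ has degree above $\ell$, fail it again. Each such failure lowers the number of edges and leaves $T$ unchanged, so 2) is eventually restored.

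When $|T|=t$, choose a set $W$ of $w$ indices outside $T$ that contains as many non-isolated vertices as possible. Let $\delta$ be the number of edges that avoid $W$. Every edge has an end in $T$. So if no vertex of $W$ is isolated, then $\delta\leq t(\ell-1)+1-w$. Otherwise, all edges that avoid $W$ lie inside $T$, and $\delta\leq\min(\binom{t}{2},t\ell/2)$. Thus $\delta\leq\delta_t$.

Put $S=[n]\setminus W$. Suppose that $v\in T$ has $i$ younger nodes and owns $\delta(v)$ edges that avoid $W$. Of the $n-1$ survivors present at the last repair of $v$, exactly $w+i$ are not now active members of $S$. Of these, $v$ excluded exactly $\ell-\delta(v)$. Hence
\begin{align}\label{eq:count}
d-z_v(S)=w+i-\ell+\delta(v).
\end{align}
Sum this over $v\in T$, use the bound $\alpha$ for each of the other $k-t$ nodes of $S$, and apply Lemma~\ref{lem:upper}.
\end{IEEEproof}

Let $t^*$ be the largest minimizer in the definition of $F_w$. By \eqref{eq:x}, we have $x_t\leq\alpha$ whenever $1\leq t\leq\lfloor\alpha\rfloor-w+2$. This upper limit is at most $k$ by \eqref{eq:range}. Therefore
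\begin{align}\label{eq:tstar}
t^*\geq\lfloor\alpha\rfloor-w+2.
\end{align}
By Proposition~\ref{prop:de}, it remains to prove $C^*\leq F_w$. If $t^*=0$, this is the trivial bound $C^*\leq k\alpha$. If $t^*=1$, it follows from Lemma~\ref{lem:conv}, since $\delta_1=(\ell-w)^+$. If $t=t^*\geq2$, it follows from the same lemma once we show that
\begin{align}\label{eq:need}
t(\ell-1)+1-w\geq\min\left(\binom{t}{2},\frac{t\ell}{2}\right).
\end{align}

Under (a), \eqref{eq:tstar} gives $t\geq\alpha-w\geq2w/(\ell-2)$. The left-hand side of \eqref{eq:need} is then at least $t\ell/2$.

Under (b), the left-hand side is at least $(t-2)(\ell-1)+1$. For $2\leq t\leq5$, this is at least $3t-5\geq\binom{t}{2}$. For $t\geq5$, it exceeds $t\ell/2$ by $(t-4)(\ell-2)/2-1\geq0$. This completes the proof.

\subsection{Proof of Proposition~\ref{prop:gap}}\label{pf:gap}
Fix a stationary scheme, and draw an arc from $v$ to $u$ whenever $u\in E_v$. A weakly connected component with $N$ vertices has $\ell N$ arcs. Order its vertices and keep either all forward arcs or all backward arcs, whichever are more numerous. Then add further arcs, each joining two different connected pieces, until the component is connected again. This creates no directed cycle.

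We obtain an acyclic subgraph $\Gamma$, whose underlying graph is simple. Each component of $\Gamma$ with $N$ vertices has at least $\ell N/2$ edges. Below, $e(Z)$ refers to $\Gamma$.

Let $Z$ be any set of $t+w$ vertices, listed so that all arcs of $\Gamma$ inside $Z$ point forward. Fail the first $t$ of them in this order. Let $W$ consist of the last $w$, and put $S=[n]\setminus W$. As in \eqref{eq:count}, for a failed node $v$ with $i$ younger nodes, $d-z_v(S)$ equals $w+i$ minus the number of later vertices of $Z$ that lie in $E_v$. At most $\binom{w}{2}$ arcs of $\Gamma$ inside $Z$ start in $W$. By Lemma~\ref{lem:upper}, the capacity is at most
\begin{align}\label{eq:stcut}
(k-t)\alpha+tw+\binom{t}{2}-e(Z)+\binom{w}{2}.
\end{align}
Take $t=t^*$ and $m=t^*+w$. By \eqref{eq:g}, $g_w(t)\geq tw+\binom{t}{2}-(m-1)$. Hence \eqref{eq:stcut} is at most
\begin{align}\label{eq:stcut2}
F_w+m-1-e(Z)+\binom{w}{2}.
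\end{align}
It remains to find an $m$-set $Z$ with many edges.

In each component of $\Gamma$, choose a spanning tree and one more edge. These $n$ edges form a graph $\Gamma_0$. The other edges of $\Gamma$, at least $(\ell-2)n/2$ in number, are called \emph{surplus} edges. Walk around each spanning tree in depth-first fashion, and concatenate the walks. The resulting sequence contains every vertex and has length less than $2n$. Divide it into $p=\lceil2n/\lfloor m/2\rfloor\rceil$ intervals, possibly empty, of length at most $\lfloor m/2\rfloor$.

Every surplus edge has both ends in the union of some two intervals. So for some two intervals, the set $Z_0$ of their vertices has $|Z_0|\leq m$ and spans at least
\begin{align}\label{eq:surplus}
\frac{(\ell-2)n}{p(p-1)}\geq\frac{(\ell-2)\alpha^2}{18n}
\end{align}
surplus edges. For this inequality, note that $\lfloor m/2\rfloor\geq\alpha/2$ by \eqref{eq:tstar} and $\alpha\leq n/3$ by \eqref{eq:range}. Thus $p-1\leq4n/\alpha$ and $p\leq13n/(3\alpha)$.

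The vertices of an interval form whole trees and at most two subtrees. The subgraph of $\Gamma_0$ induced by $Z_0$ therefore has at most four connected pieces that are not whole components of $\Gamma_0$. Enlarge $Z_0$ to an $m$-set $Z$ one vertex at a time, adding a $\Gamma_0$-neighbor of the current set whenever there is one. A new piece is started only when all pieces are whole, so the number of incomplete pieces stays at most four.

A whole component has as many $\Gamma_0$-edges as vertices, and an incomplete piece has at most one edge fewer. Hence $Z$ spans at least $m-4$ edges of $\Gamma_0$, in addition to the surplus edges counted in \eqref{eq:surplus}. Substituting in \eqref{eq:stcut2} proves \eqref{eq:gap}.

Finally, let $(n,k,d,\alpha)=(25,24,21,5)$. Then $\ell=3$, $w=1$, and $\mu=8$, so Proposition~\ref{prop:opt}(a) applies. Here $x_t=t-1$, and $C^*=105$. A graph with average degree at least three and girth at least eight has at least $30$ vertices \cite{ahl}. Thus $\Gamma$ has an undirected cycle of length at most seven.

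Grow this cycle to a set $Z$ of seven vertices by adding neighbors. If its component is exhausted first, that component has at least four vertices and at least two more edges than vertices, and we complete $Z$ with a connected set from another component. In both cases $e(Z)\geq7$. With $t=6$, \eqref{eq:stcut} is at most $90+6+15-7=104$.

\subsection{Proof of Proposition~\ref{prop:large}}\label{pf:large}
Let $\lambda(z)=(z-d+\alpha)^+$, so that $\min(\alpha,d-z)=\alpha-\lambda(z)$. For an integer $x\geq1$ with $x-1=q'd+r'$ and $0\leq r'<d$, put $\Lambda(x)=q'\alpha+\lambda(r')$. The right-hand side of \eqref{eq:large} equals $k\alpha-\Lambda(k)$. Since $\lambda(0)=0$ and $\lambda(d)=\alpha$,
\begin{align}\label{eq:Lambda}
\Lambda(x+d)=\Lambda(x)+\alpha,\qquad\Lambda(x+1)\leq\Lambda(x)+1.
\end{align}

\emph{Achievability.} Erd\H{o}s and Sachs \cite{es} showed that $(d+1)$-regular graphs of girth greater than $k$ exist on every sufficiently large even number of vertices. Deleting one vertex if necessary, we get, for every large $n$, a graph on $n$ vertices with minimum degree at least $d$ in which any $k$ vertices span a forest. For its graph scheme, \eqref{eq:zi} gives $\sum_i z_i\leq k-1$. As $\lambda$ is convex and nondecreasing with $\lambda(0)=0$, we have $\sum_i\lambda(z_i)\leq q\lambda(d)+\lambda(r)=\Lambda(k)$. By Lemma~\ref{lem:lower}, the capacity is at least $k\alpha-\Lambda(k)$.

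\emph{Converse.} Fix a scheme. The \emph{loss} of a set $S$ of active nodes is $\sum_{v\in S}\lambda(z_v(S))$. It does not decrease when $S$ grows, and the loss of a disjoint union is at least the sum of the losses. By Lemma~\ref{lem:upper}, it suffices to reach a state in which some set of at most $k$ nodes has loss at least $\Lambda(k)$. Assume, for a contradiction, that this is impossible.

If all $d$ helpers of an active node are still active, the node and its helpers form a \emph{star}, with that node as its \emph{center}. The center is the youngest node of the star. A failure destroys the stars that contain the failed node and creates exactly one star. A list of distinct stars is \emph{compact} if, for each $i$, its first $i$ stars cover at most $id+1$ nodes.

\begin{claim}\label{clm:compact}
The union of a compact list of at least $(x-1)/d$ stars contains a set of at most $x$ nodes with loss at least $\Lambda(x)$.
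\end{claim}
\begin{IEEEproof}
Write $x-1=q'd+r'$ as above, and take the union of the first $q'$ stars. If $r'>0$, add the center of the next star, and then as many of its helpers as the limit of $x$ nodes allows. At most $(q'+1)d+1-x=d-r'$ of these helpers are left out. The centers contribute at least $q'\alpha+\lambda(r')$.
\end{IEEEproof}

Consider the bipartite incidence graph between stars and the nodes they cover. The stars of a component can be listed so that each one after the first meets an earlier one, and this list is compact. A component with $j$ stars thus has at most $jd+1$ nodes. Call it \emph{tight} if it has exactly $jd+1$ nodes, which means that it is a tree.

The lists of all non-tight components can be concatenated into one compact list. By Claim~\ref{clm:compact} and our assumption, in every reachable state each component has at most $q$ stars, and hence at most $k$ nodes, and at most $q$ components are not tight.

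Call a reachable state \emph{maximal} if its number of stars is as large as possible. In a maximal state every node lies in a star, since failing an uncovered node would add one. There are then at least $n/k\geq2k$ components, and more than $k$ of them are tight.

A node is \emph{private} if it lies in exactly one star. Failing a private node in a maximal state leads to another maximal state. As all nodes remain covered, the new star contains the indices of all private nodes of the destroyed star.

\begin{claim}\label{clm:block}
Take a maximal state and a set $R$ of fewer than $k$ nodes. By failures outside $R$, we can reach a maximal state with a tight component whose node set $V$ is disjoint from $R$ and has loss at least $j\alpha+1$, where $|V|=jd+1$.
\end{claim}
\begin{IEEEproof}
Consider all states obtained by successively failing private nodes outside $R$. Each is maximal and so has a tight component disjoint from $R$. Choose such a state and component with the smallest number $j$ of stars, and let $V$ be the node set of the component.

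We show that after the failure of any private node of $V$, the same indices again form a tight component with $j$ stars. Suppose that the destroyed star has $p$ non-private nodes. Since the component is a tree, its other $j-1$ stars fall into $p$ smaller trees, one for each of these nodes. The new star contains the $d+1-p$ private indices and $p$ further nodes. If it missed one of the smaller trees, that tree would be a tight component disjoint from $R$ with fewer than $j$ stars, contrary to our choice. The new star therefore has exactly one node in each smaller tree, which proves the assertion. The argument applies again after each such failure.

Some star of the component has at least $d\geq2$ private nodes. This is clear if $j=1$. If $j>1$, take a leaf of the tree that remains when the private nodes are deleted. Fail one private node $u$ of this star, and then a second one. Now $V$ contains $j$ stars. In addition, $u$ has exactly $d-1$ active helpers, all in $V$, so it is not the center of a star. The loss of $V$ is at least $j\alpha+\alpha-1\geq j\alpha+1$.
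\end{IEEEproof}

Start in a maximal state with $R=\emptyset$. Apply Claim~\ref{clm:block} repeatedly, each time adding $V$ to $R$, until $|R|\geq k$. Nodes of $R$ never fail again. We thus obtain disjoint sets $V_1,\dots,V_b$ of sizes $j_id+1$ that all keep their stars and their losses.

Put $x=k-\sum_{i<b}|V_i|$, so that $1\leq x\leq j_bd+1$. Take all of $V_1,\dots,V_{b-1}$, together with the subset of $V_b$ given by Claim~\ref{clm:compact}. This set has at most $k$ nodes. By \eqref{eq:Lambda}, its loss is at least
\begin{align*}
\sum_{i<b}(j_i\alpha+1)+\Lambda(x)\geq\Lambda(k).
\end{align*}
This contradiction completes the proof.

\begin{remark}\label{rem:sharp}
Let $d\geq2$, $1\leq\alpha<2$, and $k=2d+1$, and let $d+1$ divide $n$. Use the graph scheme of disjoint cliques of size $d+1$, which are the repair groups of \cite{papailiopoulos}. In Lemma~\ref{lem:lower}, at most one $z_i$ equals $d$ and at most two equal $d-1$. The capacity is thus at least $k\alpha-(3\alpha-2)$. This exceeds the right-hand side $(k-2)\alpha$ of \eqref{eq:large}.
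\end{remark}

\section{Conclusion}\label{sec:conc}
We have determined the gain of optimal helper selection in the range of Proposition~\ref{prop:opt}, in large networks with $2\beta\leq\alpha\leq d\beta$, and, through the extremal number $\tau$, at every minimum-bandwidth point. Stationary schemes are optimal in the last two regimes but not throughout the first.

The interior of the curve outside these ranges is not settled by our arguments. Two natural next cases are $(\mu-\ell)\beta<\alpha<d\beta$ for fixed $\ell$, and $\beta<\alpha<2\beta$ for large $n$.

\appendices
\section{Proof of Corollary~\ref{cor:turan}}\label{app:turan}
The FR scheme is the graph scheme of the complete $c$-partite graph with parts of size $n-d$. In this graph, any $k$ vertices span at most $\mathsf{T}_c(k)$ edges. By Proposition~\ref{prop:max} and its proof, it remains to show that $\tau\geq\mathsf{T}_c(k)$. We use the classical vertex-deletion argument; see \cite{dirac}.

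A graph on $n$ vertices with minimum degree at least $d$ has at least $nd/2=\mathsf{T}_c(n)$ edges. Given a graph on $j$ vertices with at least $\mathsf{T}_c(j)$ edges, discard edges until exactly $\mathsf{T}_c(j)$ remain. The degrees of the Tur\'an graph differ by at most one, and the smallest is $\mathsf{T}_c(j)-\mathsf{T}_c(j-1)$. Our graph has the same average degree, so it has a vertex of degree at most this value. Deleting that vertex leaves at least $\mathsf{T}_c(j-1)$ edges. Repeat until $k$ vertices remain.

\section{Linear Codes That Attain the Min-Cut}\label{app:codes}
Let $\alpha$, $\beta$, and $\mathcal{M}\leq C_A$ be positive integers, and let $\mathbb{F}$ be a finite field with more than $\alpha2^n$ elements. Each node stores $\alpha$ linear functions of a file in $\mathbb{F}^{\mathcal{M}}$. For $X\subseteq[n]$, let $U_X$ be the span of the coding vectors of the active nodes in $X$, and let $f(X)=\mincut_G(s,X)$. In the manner of \cite{wu}, we maintain finitely many rank conditions:
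\begin{align}\label{eq:inv}
\dim U_X\geq\min(\mathcal{M},f(X))\quad\text{for all }X\subseteq[n].
\end{align}
They imply that any $k$ nodes recover the file. Initially they are met by $n\alpha$ distinct Vandermonde vectors.

Suppose that $v$ is repaired from the helper set $D$, and let $X\subseteq[n]\setminus\{v\}$. Neither $U_X$ nor $f(X)$ changes. Extending old cuts to the newcomer shows that the new value of $f(X\cup\{v\})$ is at most
\begin{align}\label{eq:rec}
\min\Big\{f(X)+\alpha,\ \min_{J\subseteq D}\big[f(X\cup J)+\beta|D\setminus J|\big]\Big\}.
\end{align}

We use the rank form of Rado's theorem \cite{rado,perfect}: if one vector is chosen from each of the subspaces $L_1,\dots,L_N$, the largest possible dimension of their span is $\min_I(\dim\sum_{i\in I}L_i+N-|I|)$, taken over all $I\subseteq\{1,\dots,N\}$. Apply it modulo $U_X$, with the space of each helper listed $\beta$ times, and let the newcomer keep a suitable set of at most $\alpha$ received vectors. This makes the new dimension of $U_{X\cup\{v\}}$ at least the expression \eqref{eq:rec} with $f(\cdot)$ replaced by $\dim U_{(\cdot)}$. Hence \eqref{eq:inv} can be met for $X\cup\{v\}$.

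A minor that certifies this is a nonzero polynomial of degree at most $2\alpha$ in the coefficients used by the helpers and the newcomer. The product of these minors over the $2^{n-1}$ sets $X$ has degree less than $|\mathbb{F}|$, so it is nonzero at some point. That choice of coefficients preserves all of \eqref{eq:inv}.

\end{document}
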